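# How Far Must Local Queries Reach for Efficient Robust Learning of Automata?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourdeau et al. (2022) showed that robust learning under the exact-in-the-ball risk becomes statistically feasible once the radius $\lambda$ of the learner's queries reaches the adversary's budget $\rho$. We determine the radius at which it becomes *computationally* feasible for deterministic finite automata, given local membership and local equivalence queries. In the distribution-free setting, we give a formula for this radius for every budget, every finite alphabet and every additive perturbation cost. It equals $(n+3\rho)/4$ on the boolean hypercube, and it is a nonlinear function of $\rho$ for the Hamming distance over larger alphabets. Under product distributions on the hypercube, we show that radius $\rho+O(\sqrt{n\log n})$ and a single random example suffice. Radius $\rho+o(\sqrt{n\log n})$ does not suffice under the uniform distribution, for any budget up to $(1/2-\gamma)n$. The algorithms are unconditional, and the lower bounds assume local pseudorandom generators of polynomial stretch.

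## 1 Introduction

An evasion attack perturbs an input at test time in order to mislead a classifier. Under the *exact-in-the-ball* notion of robustness, the attack succeeds if it finds a point near the test input where the hypothesis and the ground truth differ. Random examples say little about such points, and distribution-free robust learning from examples alone is in general impossible (Gourdeau et al., 2019).

Gourdeau, Kanade, Kwiatkowska and Worrell (2022) asked whether queries near the training sample can supply the missing information. They proved that a query radius $\lambda<\rho$ is insufficient even for monotone conjunctions. With $\lambda=\rho$, their local equivalence query oracle, an idealized form of adversarial training, gives polynomial sample and query complexity for many classes.

Their polynomial-time algorithms, however, concern classes that already have efficient online learners. This leaves out the central example of learning with queries: deterministic finite automata (DFAs), which are learnable with unrestricted queries (Angluin, 1987) but cryptographically hard to learn from examples (Kearns and Valiant, 1994). We ask how far from the data queries must go to learn automata both robustly and efficiently.

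### 1.1 Our Contributions

Our learner may ask membership and equivalence queries within radius $\lambda$ of its examples. As in Angluin's model, equivalence queries are posed with automata. All hardness results use the assumption of Daniely and Vardi (2021), stated below as Assumption 4.

**The Distribution-Free Threshold.** For any additive perturbation cost we define an explicit concave function $\Delta$ and the *critical radius*
$$\lambda^*=\tfrac12\big(\rho+n\,\Delta(\rho/n)\big).$$
Automata are robustly learnable in polynomial time when $\lambda\ge\lambda^*+O(1)$ (Theorem 11). They are not when $\rho\le\lambda\le\lambda^*-\gamma n$, for any constant $\gamma>0$ (Theorem 9).

**The Threshold under Product Distributions.** Under any unknown product distribution on $\{0,1\}^n$, one example and radius $\rho+O(\sqrt{n\log(ns/\epsilon\delta)})$ suffice to robustly learn $s$-state automata (Theorem 13). The hypothesis is itself an automaton. The additive term is optimal up to a constant factor (Theorem 15).

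**A Gap between Information and Computation.** Polynomially many examples and queries suffice whenever $\lambda\ge\rho$ (Corollary 3). An efficient learner must therefore ask about points that the adversary cannot reach from its examples, even under the uniform distribution. On the hypercube, with $s$, $1/\epsilon$ and $1/\delta$ polynomial in $n$, the picture is as follows.

| Distribution | Polynomial time | No polynomial-time algorithm |
|---|---|---|
| arbitrary | $\lambda\ge (n+3\rho)/4+3$ | $\lambda\le (n+3\rho)/4-\gamma n$ |
| uniform, $\rho\le(1/2-\gamma)n$ | $\lambda\ge\rho+O(\sqrt{n\log n})$ | $\lambda\le\rho+o(\sqrt{n\log n})$ |

### 1.2 Related Work

**Local Membership Queries.** These were introduced by Awasthi et al. (2013). The closest published result on automata is that of Bary-Weisberg et al. (2020), who showed that membership queries of radius $n^{1-\gamma}$ do not help in standard distribution-free learning. Both papers use codes to make the answers to local queries predictable, and our lower bounds follow this strategy. Daniely and Vardi (2021) used local pseudorandom generators to show that automata are hard to learn under the uniform distribution without queries.

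**Robust Learning with Queries.** Gourdeau et al. (2022) showed that, without equivalence queries, even conjunctions require $2^{\Omega(\rho)}$ examples or membership queries. Their equivalence oracle is modelled on the attack oracle of Montasser et al. (2021). Shih et al. (2019) used Angluin-style learning to compile a classifier on a region of its input space, which is the idea behind our Lemma 2. The difficulty in our setting is to pass from the balls we have seen to every point of a new ball.

**Concentration of Measure.** Diochnos et al. (2018) and Mahloujifar et al. (2019) used concentration to show that an adversary can reach any noticeable error region from a typical input. In Section 4, the learner uses the same fact to reach every noticeable behaviour of the target.

## 2 Problem Set-Up

Fix a finite alphabet $\Sigma$ and a cost $\kappa:\Sigma^2\to\{0,1,\dots,K\}$ with $\kappa(a,a)=0$ and maximum value $K\ge1$. Both are treated as constants. For words of equal length, let
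$$d(x,z)=\sum_j\kappa(x_j,z_j),\qquad B_r(x)=\{z: d(x,z)\le r\}.$$
We assume neither symmetry nor the triangle inequality. This covers the Hamming distance, weighted substitutions, and $\ell_p^p$ distances between images with finitely many pixel values, for integer $p$.

The budgets $\rho\le Kn$ and $\lambda$ are nonnegative integers computable from $n$ in polynomial time. We write $x_I$, $x_{\le i}$ and $x_{>i}$ for the subword on an interval $I$, a prefix and a suffix.

The target $c:\Sigma^n\to\{0,1\}$ is computed by a DFA with at most $s$ states. The robust risk of a hypothesis $h$ under a distribution $D$ is
$$\mathsf R^D_\rho(h,c)=\Pr_{x\sim D}\big(\exists z\in B_\rho(x):h(z)\ne c(z)\big).$$

**Definition 1 (Robust Learning with a Local Teacher).** The learner draws labelled examples from $D$. For any example $x$ that it has drawn, a *$\lambda$-local teacher* answers two kinds of query:

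1. ($\mathsf{LMQ}$) Given $z\in B_\lambda(x)$, it returns $c(z)$.
2. ($\mathsf{LEQ}$) Given a DFA, it either confirms that the DFA agrees with $c$ on $B_\lambda(x)$ or returns an arbitrary counterexample in that ball.

Given $n,s$ and $\epsilon,\delta\in(0,1/2)$, a *$\rho$-robust learner* outputs $h$ with $\mathsf R^D_\rho(h,c)\le\epsilon$ with probability at least $1-\delta$. It is *efficient* if it runs, and $h$ can be evaluated, in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$. The output $h$ need not be a DFA.

*Remark.* Some restriction on queried hypotheses is needed for running time to be meaningful. On the hypercube, a learner that knows $c$ on one ball could submit $c\oplus\psi$, for any circuit $\psi$ on $\lambda$ variables, and have the teacher decide whether $\psi$ is satisfiable. Our lower bounds hold for all local queries that can be answered in polynomial time from a DFA agreeing with $c$ on the ball.

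**Lemma 2.** *For any example $x$, a $\lambda$-local teacher lets us construct, in time $\mathrm{poly}(n,s)$, a DFA $A_x$ that agrees with $c$ on $B_\lambda(x)$.*

*Proof.* The language $\{z\in B_\lambda(x):c(z)=1\}$ has a DFA with $O(sn^2)$ states, which tracks the position, the cost so far and the target's state. We run Angluin's algorithm (Appendix A) on this language.

A membership query outside the ball is answered negatively, and one inside it is sent to $\mathsf{LMQ}$. For an equivalence query, we first use a product construction to check whether the conjecture accepts a word outside the ball. If so, we return a shortest such word. Otherwise we call $\mathsf{LEQ}$. ∎

**Corollary 3.** *If $\lambda\ge\rho$, automata are distribution-free $\rho$-robustly learnable with polynomially many examples and queries.*

*Proof.* Apply Lemma 2 to each example, and search exhaustively for an $s$-state DFA that agrees with $c$ on all the balls. There are $2^{O(s\log(2s))}$ candidates, so the Occam bound in Appendix A applies. ∎

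Our lower bounds rest on the generator of Goldreich (2000). Given a predicate $P:\{0,1\}^k\to\{0,1\}$, draw a uniform seed of $N$ bits and $m$ independent uniform ordered $k$-tuples of distinct seed positions. The generator publishes each tuple together with the value of $P$ on the corresponding seed bits.

**Assumption 4 (Daniely and Vardi, 2021).** For every constant $g>1$ there are $k$ and $P$ such that, with $m=N^g$, no probabilistic polynomial-time algorithm distinguishes these values from independent uniform bits with advantage above $1/3$ for all large $N$.

We use the following consequence, proved in Appendix B. A *key* $\sigma$ consists of $k$ independent uniformly random functions $\sigma_j:[N]\to\{0,1\}$. For $y\in[N]^k$, put $F_\sigma(y)=P(\sigma_1(y_1),\dots,\sigma_k(y_k))$.

**Lemma 5.** *Under Assumption 4, for every integer $g\ge1$ there are $k$ and $P$ with the following property. Consider $N^g$ independent uniform points of $[N]^k$, labelled either by $F_\sigma$ for a random key or by independent uniform bits. For no constant $\alpha>0$ is there a probabilistic polynomial-time algorithm whose acceptance probability in the first case exceeds that in the second by $\alpha$ for all large powers of two $N$.*

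## 3 Distribution-Free Robust Learning with a Local Teacher

Section 3.1 defines the critical radius and computes it in the main examples. Section 3.2 proves hardness below it, and Section 3.3 gives an algorithm above it.

### 3.1 The Critical Radius

An automaton is learned by joining the prefix of one word to the suffix of another. Suppose we join half of a perturbation of $x$ to half of a perturbation of an independent example. The first half costs about $\rho/2$ from $x$. The next definition measures how much the second half can cost.

**Definition 6.** For $t\in[0,K]$, let
$$\Delta(t)=\max\big\{\mathbb E\,\kappa(X,Z'):\ \mathbb E\,\kappa(X,Z)=t\big\},$$
where $(X,Z),(X',Z')\in\Sigma^2$ are i.i.d. conditionally on a finitely valued random variable $W$. Set $\Delta(t)=K$ for $t>K$. Put $\Psi(\ell,a)=\ell\,\Delta(a/\ell)$, with $\Psi(0,a)=0$. The *critical radius* is
$$\lambda^*=\tfrac12\big(\rho+\Psi(n,\rho)\big).$$

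The attainable pairs of expectations form the convex hull of a compact subset of the plane. Hence the maximum exists, and three values of $W$ suffice.

**Lemma 7.** *The function $\Delta$ is concave, nondecreasing and $K$-Lipschitz, and $t\le\Delta(t)\le K$ on $[0,K]$.*

*Proof.* Concavity follows by mixing. A deterministic pair of cost $K$ gives $\Delta(K)=K$, the largest possible value. With concavity, this yields monotonicity and $\Delta(t)\ge t$.

Given an optimizer at $t$, replace $Z$ by $X$ whenever $\kappa(X,Z)>0$, and do likewise for the second pair. This event has probability at most $t$, so $\Delta(t)\le\Delta(0)+Kt$. Concavity now gives the Lipschitz bound. ∎

**Proposition 8.** *(i) For $\kappa(a,b)=(a-b)^2$ on $\{0,\dots,m\}$, we have $\lambda^*=(m^2n+3\rho)/4$. In particular, $\lambda^*=(n+3\rho)/4$ on the boolean hypercube.*

*(ii) For the Hamming distance over $q\ge3$ symbols,*
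$$\Delta(t)=\begin{cases}1-\dfrac1q+\dfrac{2t}{q+\sqrt{2q}},&0\le t\le\sqrt{2/q},\\[2ex] 1-\dfrac{(1-t)^2}{q-2},&\sqrt{2/q}\le t\le1.\end{cases}$$

*Proof.* (i) Rescale to $[0,1]$ and condition on $W$. Write $\mathbb EX=\frac12+\alpha$ and $\mathbb EZ=\frac12+\beta$, so that $\operatorname{Var}X\le\frac14-\alpha^2$ and $\operatorname{Var}Z\le\frac14-\beta^2$. Then
$$2\,\mathbb E(X-Z')^2-\mathbb E(X-Z)^2=\operatorname{Var}(X+Z)+(\alpha-\beta)^2\le 1-2\alpha^2-2\beta^2+(\alpha-\beta)^2\le1.$$
Thus $\Delta(t)\le(m^2+t)/2$. Equality is attained by mixing $X=Z$ uniform on $\{0,m\}$ with the constant pair $(0,m)$.

(ii) Condition on $W$. Let $\mu,\mu'$ be the laws of $X,Z$, and let $\tau\le\Pr(X\ne Z)$ be their total variation distance. Put $r=\min(\mu,\mu')$, a vector of mass $1-\tau$. Since $\mu-r$ and $\mu'-r$ have disjoint supports, there are distinct symbols $a,b$ with
$$\Pr(X=Z')=\langle\mu,\mu'\rangle\ge\|r\|_2^2+\tau(r_a+r_b).$$
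The right side is minimized when $r_a=r_b=\max(0,1/q-\tau/2)$ and the other entries are equal. The minimum is $1/q-\tau^2/2$ for $\tau\le2/q$, and $(1-\tau)^2/(q-2)$ otherwise.

This minimum decreases in $\tau$, and it is attained with $\Pr(X\ne Z)=\tau$ by putting the two excess masses on $a$ and $b$. Hence $1-\Delta$ is its convex envelope. The envelope follows the tangent from $(0,1/q)$ to the second parabola, which it touches at $\sqrt{2/q}$. ∎

For $q\ge3$, the critical radius lies strictly above the line joining its values at $\rho=0$ and $\rho=n$. It is therefore not obtained by padding an instance with no adversary.

### 3.2 Hardness below the Critical Radius

**Theorem 9.** *Let $\gamma>0$ be constant, and suppose that $\rho\le\lambda\le\lambda^*-\gamma n$ for all large $n$. Under Assumption 4, automata are not efficiently distribution-free $\rho$-robustly learnable with a $\lambda$-local teacher, even for $s=n^2$ and $\epsilon=\delta=1/10$.*

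The proof uses a code in which every message has a clean and a perturbed codeword.

**Lemma 10.** *Fix $\gamma>0$. Given a rational $t\in[0,K]$ and an integer $M$, one can construct in polynomial time numbers $t_0\in[t-\gamma/4,t]$ and $t_1\ge\Delta(t)-\gamma/4$, and words $\bar x(m),\bar z(m)$ for $m\in[M]$ of a common length $\ell_0=O(M)$, such that*
$$d(\bar x(m),\bar z(m))=t_0\ell_0,\qquad d(\bar x(m),\bar z(m'))=t_1\ell_0\quad(m\ne m').$$

*Proof.* Take an optimizer in Definition 6 at $t'=\max(0,t-\gamma/(8K))$. Round the law of $W$ and the conditional laws of $(X,Z)$ to multiples of $1/p$, without enlarging their supports. For a large constant prime $p$, both expectations change by at most $\gamma/(8K)$, and the first stays zero if $t'=0$. By Lemma 7, the resulting expectations $t_0,t_1$ satisfy the stated bounds.

The rounded law is described by a table $\pi:\mathbb F_p^2\to\Sigma^2$, with $(X,Z)=\pi(W,U)$ for independent uniform $W,U$. There are constantly many tables, so we can find one by maximizing $t_1$ subject to the constraint on $t_0$.

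Embed $[M]$ in $\mathbb F_p^j$ with $p^j\le pM$, and index positions by $(w,\xi,\omega)\in\mathbb F_p\times\mathbb F_p^j\times\mathbb F_p$. At this position, the symbols of $\bar x(m)$ and $\bar z(m)$ are the two components of $\pi(w,\langle\xi,m\rangle+\omega)$. For uniform $(\xi,\omega)$, the values $\langle\xi,m\rangle+\omega$ are uniform and pairwise independent. This gives both identities. ∎

*Proof of Theorem 9.* Suppose there is such a learner, with running and evaluation times at most $n^g$ for an integer $g$. Take $k$ and $P$ from Lemma 5 for the exponent $2g+1$, and let $n=N^2$. Fix an integer $L\ge2k\max(1,K/\gamma)$. Let $\mathcal T$ be the family of $k$-subsets of $[L]$, and draw an independent key $\sigma_T$ for each $T\in\mathcal T$.

Apply Lemma 10 with $t=\rho/n$ to the message set $[N]\times\{0,1\}^{\mathcal T}$. Repeat each codeword to length $\ell$, the largest multiple of $\ell_0$ not exceeding $n/L$. An input consists of $L$ blocks of length $\ell$, followed by $O(N)$ positions that the target ignores and that we fill with a fixed symbol.

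The hypothesis on $\lambda$ gives $\Delta(t)-t\ge2\gamma$. Hence $t_1>t_0$, and so the words $\bar z(m)$ are distinct. For large $n$, it also gives
$$\lambda\le L\ell\Big(\frac{t_0+t_1}2-\frac\gamma2\Big).\tag{1}$$

*The distribution.* Draw a uniform bit $b$ and a uniform $y\in[N]^L$. Define $e\in\{0,1\}^{\mathcal T}$ by $e_T=b\oplus F_{\sigma_T}(y_T)$. The example is
$$x=\bar x(y_1,e)\cdots\bar x(y_L,e).$$
Its *attack point* is $z^x=\bar z(y_1,e)\cdots\bar z(y_L,e)$, which lies in $B_\rho(x)$ because $t_0L\ell\le\rho$.

*The target.* Call a word *valid* if its $j$-th block has the form $\bar z(y'_j,e^j)$ for every $j$. The target accepts a word if it is valid and there is a set $H\subseteq[L]$, with $|H|\ge L/2$, such that:

- the vectors $e^j$ for $j\in H$ have a common value $e'$; and
- $e'_T\oplus F_{\sigma_T}(y'_T)=1$ for every $T\in\mathcal T$ with $T\subseteq H$.

An automaton decodes each block with a trie of width $O(N)$. From each completed block it retains only $e^j$ and the key bits indexed by $y'_j$, which is a constant amount of information. So $O(nN)\le n^2$ states suffice for large $N$.

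*Local queries reveal only $b$.* Suppose a valid word in $B_\lambda(x)$ differs from $z^x$ in $j$ blocks. Its cost from $x$ is at least $\ell(Lt_0+j(t_1-t_0))$. By (1) and $t_1-t_0\le K$,
$$j\le L/2-\gamma L/(2K)\le L/2-k.$$
Thus the set $H^*$ of unchanged blocks has size at least $L/2+k$. If $b=1$, then $H^*$ witnesses acceptance. If $b=0$, every candidate $H$ shares some $T\in\mathcal T$ with $H^*$, and this $T$ violates the acceptance condition. Therefore
$$c(z)=b\cdot\mathbf 1[z\text{ is valid}]\qquad\text{for all }z\in B_\lambda(x).\tag{2}$$
Validity is recognized by a known DFA. Given $b$, we can thus label $x$ and answer all local queries at $x$ in polynomial time, without the keys. An $\mathsf{LEQ}$ is a reachability problem in a product of automata.

*The reduction.* Generate $n^g+1$ examples. Run the learner on the first $n^g$, answering by (2) and enforcing its time bounds. Accept if $h(z^x)=b$ for the last example. This happens with probability at least $0.81$.

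If every value $F_{\sigma_T}(y_T)$ is replaced by a fresh random bit, the last $b$ is independent of $h$ and $z^x$. The acceptance probability is then $1/2$.

Make this replacement one set $T$ at a time. Two consecutive hybrids can be simulated from the challenge of Lemma 5: it supplies $y_T$ and the corresponding bit for each example, and we generate everything else. Choosing the hybrid step at random gives advantage at least $0.31/|\mathcal T|$. This is a positive constant, contradicting Lemma 5. ∎

### 3.3 A Polynomial-Time Algorithm above the Critical Radius

**Theorem 11.** *If $\lambda\ge\lambda^*+K^2+K+1$, automata are efficiently distribution-free $\rho$-robustly learnable with a $\lambda$-local teacher.*

We first prove a covering lemma that handles all perturbations of a test point at once. It uses the averaging argument of Plotkin (1960).

Let $I$ be an interval, $a\ge0$ and $E\subseteq\Sigma^n$. We say that a sample $S$ *misses $x$ for $(I,a,E)$* if $x\in E$ and some $w\in B_a(x_I)$ satisfies
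$$d(x'_I,w)\ge\Psi(|I|,a)+1\qquad\text{for every }x'\in S\cap E.$$

**Lemma 12.** *For independent $S\sim D^m$ and $x\sim D$, the probability that $S$ misses $x$ for $(I,a,E)$ is at most $(Kn+1)/(m+1)$.*

*Proof.* Among any $m+1$ points, let $x^1,\dots,x^r$ be those that are missed by the other $m$, with witnesses $w^1,\dots,w^r$. Write $\Psi=\Psi(|I|,a)$. Then $d(x^j_I,w^j)\le a$, and $d(x^j_I,w^{j'})\ge\Psi+1$ for $j\ne j'$.

If $I$ is empty, this forces $r\le1$. Otherwise, for $r\ge1$, choose $j,j'\in[r]$ and a position $W\in I$ independently and uniformly. The symbol pairs of $(x^j_I,w^j)$ and $(x^{j'}_I,w^{j'})$ at position $W$ are i.i.d. given $W$. Definition 6 and monotonicity give
$$(1-1/r)(\Psi+1)\le\mathbb E\,d(x^j_I,w^{j'})\le\Psi.$$
Hence $r\le\Psi+1\le Kn+1$, and the lemma follows by exchangeability. ∎

**Algorithm 1.** Let $Q=Kn+1$. Draw independent samples $S_1,S_2$ of sizes
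$$m_1=\lceil2Q^3s/(\epsilon\delta)\rceil,\qquad m_2=\lceil2m_1Q^4s^2/(\epsilon\delta)\rceil,$$
and construct $A_x$ for every example. On input $z$, the hypothesis does the following at each cut $i\in\{0,\dots,n\}$.

1. A *proxy* is a pair $(x',u)$ with $x'\in S_1$, $u\in\Sigma^i$ and $uz_{>i}\in B_\lambda(x')$. Its *vote* is $c(uz_{>i})$.
2. The proxy is *refuted* if there are $x''\in S_2$ and $v\in\Sigma^{n-i}$ with
$$uv\in B_\lambda(x'),\qquad z_{\le i}v\in B_\lambda(x''),\qquad c(uv)\ne c(z_{\le i}v).$$
3. Let $V_i\subseteq\{0,1\}$ be the set of votes of unrefuted proxies.

The hypothesis outputs the element of the first $V_i$ that is a singleton, or $0$ if there is none.

*Proof of Theorem 11.* *Running time.* Every label used above lies in a learned ball. A prefix $u$ matters only through its cost from $x'_{\le i}$ and the state it reaches in $A_{x'}$. The polynomially many attainable pairs can be listed by dynamic programming. For each pair and each $x''$, refutation is a reachability problem in the product of $A_{x'}$, $A_{x''}$, a position counter and two cost counters. So the hypothesis is evaluable in polynomial time.

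*Typical test points.* Let $i$ range over cuts, $a$ over $\{0,\dots,\rho\}$, $b$ over $\{0,\dots,Kn\}$, $q$ and $q'$ over target states, and $x'$ over $S_1$. Define
$$E_{i,a,q}=\{x:\text{some }u\in B_a(x_{\le i})\text{ leads the target to }q\},$$
$$E'_{i,a,b,q,q',x'}=\{x:\text{some }v\in B_{\rho-a}(x_{>i})\cap B_{\lambda-b}(x'_{>i})\text{ is accepted from exactly one of }q,q'\}.$$
Call $x$ *typical* if $S_1$ misses it for none of the triples $((i,n],\rho-a,E_{i,a,q})$, and $S_2$ misses it for none of the triples $((0,i],a,E'_{i,a,b,q,q',x'})$.

There are at most $Q^2s$ triples of the first kind and $m_1Q^3s^2$ of the second. Apply Lemma 12, conditioning on $S_1$ for the second kind. Over the samples and $x\sim D$, the probability that $x$ is atypical is at most $\epsilon\delta$. By Markov's inequality, with probability at least $1-\delta$ the atypical points have mass at most $\epsilon$.

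It remains to show that $h(z)=c(z)$ whenever $x$ is typical and $z\in B_\rho(x)$. At cut $i$, let $a=d(x_{\le i},z_{\le i})$, let $q$ be the target's state after $z_{\le i}$, and put
$$R(i)=a+\Psi(n-i,\rho-a),\qquad T(i)=\Psi(i,a)+\rho-a.$$

*If $R(i)\le\lambda-1$, then $c(z)\in V_i$.* We have $x\in E_{i,a,q}$ and $z_{>i}\in B_{\rho-a}(x_{>i})$. Typicality gives $x'\in S_1\cap E_{i,a,q}$ with $d(x'_{>i},z_{>i})<\Psi(n-i,\rho-a)+1$. Choose $u\in B_a(x'_{\le i})$ leading to $q$. Then $d(x',uz_{>i})<R(i)+1$, so $(x',u)$ is a proxy. Since $u$ and $z_{\le i}$ reach the same state, this proxy votes $c(z)$ and cannot be refuted.

*If $T(i)\le\lambda-1$, then $V_i\subseteq\{c(z)\}$.* Let $(x',u)$ be a proxy with the wrong vote. Let $q'$ be the target's state after $u$, and let $b=d(x'_{\le i},u)$. The suffix $z_{>i}$ witnesses that $x\in E'_{i,a,b,q,q',x'}$. Typicality gives $x''\in S_2$ in the same set, with $d(x''_{\le i},z_{\le i})<\Psi(i,a)+1$. Let $v$ witness the membership of $x''$. Then $uv\in B_\lambda(x')$ and $d(x'',z_{\le i}v)<T(i)+1$, and these two words have different labels. So the proxy is refuted.

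*Choosing a cut.* Concavity and monotonicity of $\Delta$ give
$$R(i)+T(i)\le\rho+\Psi(n,\rho)=2\lambda^*.$$
At every cut, at least one of the two preceding statements therefore applies. Consequently, every singleton $V_i$ equals $\{c(z)\}$.

We finish by finding a cut where both apply, so that a singleton exists. Since $T(0)=\rho\le\lambda^*$, there is a last cut $i$ with $T(i)\le\lambda^*$. If $i=n$, then also $R(n)\le\rho\le\lambda^*$, and we are done. Otherwise $T(i+1)>\lambda^*$, so $R(i+1)<\lambda^*$. For $0\le e\le K$, Lemma 7 gives
$$\Psi(i+1,a+e)\le\Psi(i+1,a)+K^2\le\Psi(i,a)+K+K^2.$$
Hence $T(i+1)\le\lambda^*+K^2+K\le\lambda-1$, and both statements apply at $i+1$. ∎

## 4 Robust Learning under Product Distributions

In this section, the input space is $\{0,1\}^n$ with the Hamming distance. Section 4.1 shows that a sublinear margin between $\lambda$ and $\rho$ suffices under product distributions. Section 4.2 shows that this margin has the optimal order.

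### 4.1 Learning from a Single Example

**Theorem 13.** *Let $\Lambda=\ln\big(2n(\rho+1)s^4/(\epsilon\delta)\big)$, and suppose that $\lambda\ge\rho+15\sqrt{n\Lambda}$. Under any unknown product distribution, automata are $\rho$-robustly learnable with a $\lambda$-local teacher from one example, in time $\mathrm{poly}(n,s)$. The hypothesis is a DFA.*

Let $x$ be the example. The hypothesis repeatedly replaces the prefix it has read by one that is close to $x$ and behaves in the same way on suffixes close to $x$. Losing some radius at each of the $n$ replacements would be too expensive. We instead vary the radii along a binary tree, so that each scale is paid for once.

Starting from $(0,n]$, split each interval $(i,j]$ of length at least two at $m=\lfloor(i+j)/2\rfloor$. This gives fewer than $2n$ *tree intervals*, and each $m\in\{1,\dots,n-1\}$ is the split point of exactly one of them. Put $r(I)=\lceil\sqrt{|I|\Lambda}\rceil$ and $\alpha_0=\beta_n=0$. When $m$ splits $(i,j]$, define
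$$\alpha_m=\alpha_i+r((i,m]),\qquad\beta_m=\beta_j+r((m,j]).$$
Each of these numbers sums $r(I)$ over intervals of distinct positive depths. An interval at depth $l$ has length at most $2n/2^l$, so
$$\alpha_m,\ \beta_m\le2\sqrt{2n\Lambda}\sum_{l\ge1}2^{-l/2}\le7\sqrt{n\Lambda}.\tag{3}$$

For $u,u'\in\{0,1\}^m$, write $u\equiv_Ru'$ if $c(uv)=c(u'v)$ for every $v\in B_R(x_{>m})$. This is an equivalence relation, and it implies $\equiv_{R'}$ for every $R'\le R$.

**Algorithm 2.** Construct $A_x$. On input $z$, the hypothesis maintains a word $u$, initially empty, and a counter $a$, initially $0$. For $m=1,\dots,n$:

1. Append $z_m$ to $u$.
2. If $m<n$, *recentre*: find the least $a'\in\{a,\dots,\rho\}$ for which some $u'\in B_{a'+\alpha_m}(x_{\le m})$ satisfies $u'\equiv_{\rho-a'+\beta_m}u$. Replace $(u,a)$ by $(u',a')$. If there is no such $a'$, fail and output $0$.

At the end, output $c(u)$.

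Call a pair $(x,y)$ *good* if the following holds for every tree interval $I$, every $w\in B_\rho(y_I)$ and all target states $q,q'$. There is a word $w'$ with
$$d(x_I,w')\le d(y_I,w)+r(I)$$
that takes $q$ to the same state as $w$ does, and likewise $q'$.

**Lemma 14.** *Let $(x,y)$ be good and $z\in B_\rho(y)$. Let $I=(i,j]$ be a tree interval, and put $a_I=d(y_I,z_I)$. Suppose Algorithm 2 starts reading $z_I$ from a pair $(u,a)$ with $d(x_{\le i},u)\le a+\alpha_i$ and $a+a_I\le\rho$. Then it appends $z_j$ without having failed, and at that moment it holds a pair $(\hat u,\hat a)$ with*
$$\hat a\le a+a_I,\qquad \hat u\equiv_{\rho-a-a_I+\beta_j}uz_I.$$

*Proof.* We use induction on $|I|$. If $|I|=1$, then $\hat u=uz_I$ and $\hat a=a$. Otherwise, let $I_1=(i,m]$ and $I_2=(m,j]$ be the children of $I$, and put
$$a_1=a+a_{I_1},\qquad R_1=\rho-a_1+\beta_m,\qquad R_2=\rho-a-a_I+\beta_j.$$

By induction, reading $z_{I_1}$ produces a word $\hat u_1\equiv_{R_1}uz_{I_1}$ and a counter at most $a_1$. Goodness gives $w_1$ such that $uw_1$ and $uz_{I_1}$ reach the same target state, and
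$$d(x_{\le m},uw_1)\le a+\alpha_i+a_{I_1}+r(I_1)=a_1+\alpha_m.$$
Thus $(uw_1,a_1)$ is an admissible choice when recentring at $m$. The algorithm therefore obtains a pair $(u',a')$ with $a'\le a_1$, and so
$$u'\equiv_{R_1}\hat u_1\equiv_{R_1}uz_{I_1}.$$

Induction on $I_2$, starting from $(u',a')$, now gives $\hat a\le a+a_I$ and $\hat u\equiv_{R_2}u'z_{I_2}$. It remains to compare $u'z_{I_2}$ with $uz_I$.

Apply goodness to $z_{I_2}$ and the states reached by $u'$ and $uz_{I_1}$. We obtain $w_2$, which acts on both states as $z_{I_2}$ does. For every $v\in B_{R_2}(x_{>j})$,
$$d(x_{>m},w_2v)\le a_{I_2}+r(I_2)+R_2=R_1.$$
Hence
$$c(u'z_{I_2}v)=c(u'w_2v)=c(uz_{I_1}w_2v)=c(uz_Iv),$$
which is the required equivalence. ∎

*Proof of Theorem 13.* Just before recentring at $m$, we have $d(x_{\le m},u)\le a+\alpha_{m-1}+1$. Since $a'\ge a$, inequality (3) shows that every word whose label the algorithm uses lies within $\rho+14\sqrt{n\Lambda}+1\le\lambda$ of $x$. All these labels are given by $A_x$.

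Recentring is then a polynomial-time computation on states of $A_x$. We list the states reachable within the allowed distance and test each equivalence by a product construction. Breaking ties by a fixed order on states makes the hypothesis a DFA whose state is the triple (position, state of $A_x$, counter).

If $(x,y)$ is good, Lemma 14 for $I=(0,n]$ shows that $h=c$ on all of $B_\rho(y)$. It remains to bound the probability that independent $x,y\sim D$ are not good.

Fix a tree interval $I$, an integer $a\le\rho$ and states $q,q',p,p'$. Let $E$ be the set of words within distance $a$ of a word taking $(q,q')$ to $(p,p')$. Talagrand's inequality (Appendix A) gives
$$\Pr\big(y_I\in E\text{ and }d(x_I,E)>r(I)\big)\le e^{-r(I)^2/|I|}\le e^{-\Lambda}.$$
If none of these at most $2n(\rho+1)s^4$ events occurs, then $(x,y)$ is good by the triangle inequality. So the expected robust risk is at most $\epsilon\delta$, and Markov's inequality completes the proof. ∎

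### 4.2 A Matching Lower Bound under the Uniform Distribution

**Theorem 15.** *Let $\gamma>0$ be constant, $\rho\le(1/2-\gamma)n$ and $\lambda\le\rho+o(\sqrt{n\log n})$. Under Assumption 4, automata are not efficiently $\rho$-robustly learnable with a $\lambda$-local teacher under the uniform distribution, even for $s=n^5$, $\epsilon=1/(20n)$ and $\delta=1/10$.*

We hide a hard function behind a *gate* that costs about $\rho$ to open. A conjunction will not serve when $\rho$ is linear in $n$: among polynomially many examples, some are closer to it than usual by order $\sqrt{n\log n}$. We need a gate whose cost fluctuates less.

**Lemma 16.** *Fix $\gamma,\eta,g>0$. For large $n$ and $\rho\le(1/2-\gamma)n$, one can construct in polynomial time a set $G\subseteq\{0,1\}^{n'}$, with $n'\le(1-\gamma)n$, that is recognized by a DFA with $O(n)$ states and satisfies, for uniform $x$,*
$$\Pr\big(d(x,G)\le\rho\big)\ge\tfrac12,\qquad\Pr\big(d(x,G)<\rho-\eta\sqrt{n\ln n}\big)\le n^{-g}.$$

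*Proof.* Let $b$ be a large constant. Put $r=\lfloor(1/2-\gamma/4)b\rfloor$ and $v=\Pr(\mathrm{Bin}(b,1/2)\le r)$. Let $C$ consist of $\lceil b/v\rceil$ independent uniform words of length $b$, and let $f$ be the distance from a uniform word to $C$.

For $i\le r$, we have $\binom b{i-1}\le\zeta\binom bi$, where $\zeta=(2-\gamma)/(2+\gamma)<1$. Hence
$$\Pr(f>r)\le e^{-b},\qquad\Pr(f\le r-j)\le2b\zeta^j.$$
Taking $j=\lfloor b^{1/3}\rfloor$ shows that, for large $b$, some fixed $C$ has $\mathbb E(f-r)^2\le2b^{2/3}$. For this $C$, the variance of $f$ is at most $2b^{2/3}$, and its mean $\mu$ is at least $(1-\gamma)b/2$.

Let $G=C^m$ with $m=\lfloor\max(0,\rho-\sqrt n)/\mu\rfloor$. Then $n'=mb\le2\rho/(1-\gamma)\le(1-\gamma)n$. The distance $d(x,G)$ is a sum of $m$ independent copies of $f$. Its variance is at most $2nb^{-1/3}$, and its mean is at least $\rho-\sqrt n-b$.

If $m=0$, both claims are immediate. Otherwise the mean is at most $\rho-\sqrt n$, and Chebyshev's inequality gives the first claim. Bernstein's inequality bounds the second probability by $n^{-(1-o(1))\eta^2b^{1/3}/4}$, which suffices when $b$ is large. ∎

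*Proof of Theorem 15.* Suppose there is such a learner, with running and evaluation times at most $n^g$ for an integer $g$. Take $k$ and $P$ from Lemma 5 for the exponent $g+1$. Let $n=N=2^\nu$ and $M=(k+1)\nu$, and identify $[N]^k$ with $\mathbb F_2^{k\nu}$.

The Gilbert–Varshamov bound gives a constant $\xi>0$ and a linear encoding $\Gamma:\mathbb F_2^{k\nu}\to\mathbb F_2^M$ with minimum distance greater than $2\xi M$. It is constructible in time $2^{O(M)}=\mathrm{poly}(n)$. After permuting coordinates and changing basis, we may assume that $\Gamma(y)$ is $y$ followed by $\nu$ parity bits.

Choose a constant $\theta>0$ so small that $2^M(2\theta)^{\xi M/2}\le n^{-g-1}$. Set $\eta=\xi\theta\sqrt\gamma/6$, and take $G$ from Lemma 16 with exponent $g+1$.

*The target.* An input consists of a gate of length $n'$, then $M$ blocks of length $\ell$, and then ignored bits. Here $\ell$ is the largest odd integer at most $\gamma n/M$. Let $w(z)\in\mathbb F_2^M$ list the majorities of the blocks of $z$.

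Call $z$ *valid* if its gate lies in $G$ and $w(z)=\Gamma(y)$ for some $y$. In that case set $c(z)=F_\sigma(y)$, and otherwise set $c(z)=0$. After checking the gate, an automaton need only store its position, a majority counter, the $\nu$ running parities, the index $y_j$ being read and at most $k$ key bits. This takes $O(n^4)\le n^5$ states. Validity is recognized in the same way without the key.

*Local queries reveal one value.* Call a block *fragile* if at most $\theta\sqrt\ell$ flips can change its majority. Each Hamming weight has probability at most $1/\sqrt\ell$, so a uniform block is fragile with probability at most $2\theta$.

Call $x$ *ordinary* if it has fewer than $\xi M/2$ fragile blocks and its gate is at distance at least $\rho-\eta\sqrt{n\ln n}$ from $G$. By our choices, $n^g$ uniform examples are all ordinary with probability $1-o(1)$.

Let $x$ be ordinary and $z\in B_\lambda(x)$ be valid. For large $n$, opening the gate leaves at most $2\eta\sqrt{n\ln n}$ flips for the blocks. Since $M\sqrt\ell\ge\sqrt{\gamma n\ln n/2}$,
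$$d(w(x),w(z))\le\frac{\xi M}2+\frac{2\eta\sqrt{n\ln n}}{\theta\sqrt\ell}\le\xi M.$$
At most one codeword lies this close to $w(x)$. If there is none, $c$ vanishes on $B_\lambda(x)$. If it is $\Gamma(y)$, then
$$c(z)=F_\sigma(y)\cdot\mathbf 1[z\text{ is valid}]\qquad\text{for all }z\in B_\lambda(x).\tag{4}$$

*The reduction.* To supply an example, draw a uniform $x$. If $w(x)$ is within $\xi M$ of a codeword $\Gamma(y')$, take a new labelled point $y$ from the challenge of Lemma 5, and complement the blocks of $x$ in the support of $\Gamma(y+y')$. The nearby codeword becomes $\Gamma(y)$.

The shift $y+y'$ is uniform and independent of $x$, and each fixed shift permutes the words that have a nearby codeword. So the resulting examples are independent and uniform. We label them and answer their local queries using (4) with the challenge label, or using the zero function if there is no nearby codeword. If an example is not ordinary, or a time bound is exceeded, we stop and accept with probability $1/2$.

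Given the learner's hypothesis $h$, take one more challenge point $y$. Draw a uniform $x$ subject to $w(x)=\Gamma(y)$ and to its gate being within $\rho$ of $G$. This is efficient: we set the majorities by complementing blocks, and obtain the gate by rejection sampling with at most $n$ attempts. Move the gate to a nearest word of $G$, obtaining $z\in B_\rho(x)$. Accept if $h(z)$ equals the challenge label.

Suppose the labels come from $F_\sigma$. Since $y$ is uniform, $x$ is uniform conditioned on an event of probability at least $1/(2n)$. Robust risk at most $1/(20n)$ thus gives conditional error at most $1/10$, and we accept with probability at least $0.81-o(1)$. With independent random labels, we accept with probability at most $1/2+o(1)$. This contradicts Lemma 5. ∎

## 5 Conclusion

Querying the adversary's own perturbation region provides enough information to learn automata robustly. Under Assumption 4, it does not let the learner use that information efficiently. We have determined the required radius to within $\gamma n$, for every constant $\gamma>0$, in the distribution-free setting with any additive cost. Under the uniform distribution, we have determined its excess over $\rho$ to within a constant factor.

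We close with three questions.

1. Can the distribution-free learner output an automaton, as the learner of Theorem 13 does?
2. Do weighted automata have the same thresholds? Our lower bounds apply to them, but our algorithms rely on a polynomial number of states.
3. What is the threshold for the edit distance, or under log-Lipschitz distributions?

## A Useful Results

**Exact learning (Angluin, 1987).** Membership and equivalence queries identify the minimal DFA of a regular language in time polynomial in its number of states and the length of the longest counterexample. Every conjecture is a DFA no larger than the minimal one.

**Robust Occam bound (Gourdeau et al., 2022).** Let $\mathcal H$ be a finite class containing $c$, and draw at least $\epsilon^{-1}(\ln|\mathcal H|+\ln(1/\delta))$ examples. With probability at least $1-\delta$, every $h\in\mathcal H$ that agrees with $c$ on all their $\rho$-balls has robust risk at most $\epsilon$.

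**Concentration (Talagrand, 1995, Section 2.1).** For a product distribution on $\{0,1\}^\ell$, any set $E$ and any $r\ge0$,
$$\Pr(x\in E)\cdot\Pr(d(x,E)\ge r)\le e^{-r^2/\ell}.$$

**Bernstein's inequality.** If $Y$ is a sum of independent variables in $[0,b]$, then
$$\Pr(Y\le\mathbb EY-\tau)\le\exp\Big(-\frac{\tau^2}{2\operatorname{Var}Y+2b\tau/3}\Big).$$

**Gilbert–Varshamov bound.** If $\sum_{i\le j}\binom Mi<2^\nu$, there is a binary linear code of length $M$, dimension $M-\nu$ and minimum distance greater than $j$. A greedy construction finds one in time $2^{O(M)}$.

## B Proof of Lemma 5

Take $k$ and $P$ from Assumption 4 for the exponent $g+1$. Suppose an algorithm $\mathcal B$ achieves a constant advantage $\alpha$ in Lemma 5, and let $R$ be a large constant.

Given an instance of the assumption with seed length $N'$, let $N$ be the largest power of two at most $N'/(kR)$. Reserve $R$ disjoint groups of seed positions, each divided into $k$ parts of size $N$. A tuple *fits* a group if, for every $j$, its $j$-th position lies in that group's $j$-th part.

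Each tuple fits a given group with probability at least $(2kR)^{-k}$. With probability $1-o(1)$, every group therefore receives at least $N^g$ of the $(N')^{g+1}$ tuples. Keep the first $N^g$ in each group.

The groups use disjoint seed bits. Conditionally on which tuples fit which groups, we thus have $R$ independent instances of the problem in Lemma 5. They are either all labelled by keys or all labelled at random.

Run $\mathcal B$ on these instances, and on $R$ further randomly labelled instances that we generate ourselves. Accept if the first acceptance frequency exceeds the second by at least $\alpha/2$. For $R$ a sufficiently large multiple of $\alpha^{-2}$, Chebyshev's inequality shows that this test is correct with probability at least $0.9-o(1)$ in both cases. Its advantage exceeds $1/3$ for all large $N'$, contradicting Assumption 4. ∎
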